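# A sharp slab threshold for rank recovery in spike and slab Bayesian sparse principal component analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Ning and Ning (2024) place a spike and slab prior on the loadings of a spiked covariance model and an independent prior on the rank. They state that the principal subspace is recovered for a wide range of slab parameters. This requires the posterior to find the rank exactly, and we study when it does. Throughout, the noise variance is known, the true rank $q$ is fixed but unknown, the spikes are bounded away from zero and infinity, $\log n=O(\log p)$, and the sparsity $s$ satisfies $s\log p=o(n)$.

For a Gaussian slab $e^{-\lambda\|x\|^2}$, loadings without weak rows, and $p$ at least a fixed power of $n$, we find a critical value of $\lambda$ above which the posterior overestimates the rank and the projection loss equals one. For $s\gg\log n$ this value is asymptotic to $\frac12\sqrt{ns}$. Failure can occur under the assumptions of Ning and Ning.

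Without any condition on the rows, the rank is recovered uniformly when $1\le\lambda\le n^\alpha$ and $\alpha<1/(2q+2)$, and this exponent cannot be improved. Uniform recovery also holds for fixed Gaussian and Laplace slabs, whose posteriors contract at the rate $\sqrt{s\log p/n}$. For bounded rank, this answers a question of Gao and Zhou (2015).

## 1 Introduction

Sparse principal component analysis (SPCA) seeks a principal subspace that involves only a few of the $p$ observed variables. Its minimax theory in the spiked covariance model is well developed (Cai, Ma and Wu, 2013; Vu and Lei, 2013). When the dimension of the subspace is unknown, it has to be learned exactly. Two orthogonal projectors of different ranks are at spectral distance one, however small the superfluous eigenvalue may be.

The rank-consistent priors that we know for this problem are designed for the purpose. Gao and Zhou (2015) build an eigengap into the prior. For a simpler prior, with a random support and independent $N(0,1)$ loadings, they obtain the optimal rate only for a known, bounded rank. Their Section 4.3 poses the case of unknown rank as an open problem. Ohn and Kim (2022) use hyperparameters that depend on the true sparsity. Ohn, Lin and Kim (2023) couple the support $S$ and the rank $r$ through a factor $\exp\{-A|S|r\log(p\vee n)\}$ with $A$ large. They also assume that every nonzero row of the truth is detectable, and they suggest that this is indispensable unless the columns are assumed orthogonal or the sparsity is known. For a Dirichlet process prior, Bhattacharya and Bhattacharya (2026) leave the absence of overfitting as a conjecture. In fixed dimension and without support selection, Drton, McCormack and Windisch (2026) determine the asymptotics of the marginal likelihood.

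Ning and Ning (2024) use none of these devices. Their rank is independent of the support, and their slab parameter may be as large as $\sqrt{n\log p}$. Their Theorem 4.1 deduces contraction of the projection matrix from contraction of the covariance matrix by the Davis–Kahan theorem. That step presupposes that the posterior rank is correct.

We establish how far their projection bound can be taken. Theorem 3.1 locates a sharp transition in the parameter of the Gaussian slab, for loadings without weak rows. Corollary 3.2 shows that the inconsistent phase meets the range they allow. Theorem 3.3 finds the exact exponent for uniform rank recovery. It covers their default slabs and the simple prior of Gao and Zhou, with no eigengap in the prior, no coupling of rank and support, and no minimum signal condition on the rows. All three results concern the exact posterior, with known noise variance, fixed rank and spikes of constant order. Gao and Zhou's main prior allows a growing rank. Ohn, Lin and Kim also allow weak spikes and unknown noise variance.

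The main difficulty in Theorem 3.3 is selection. On a support of size $t$, a spurious component pays a factor of about $n^{-(t-q)/4}$. When many rows are barely detectable, the posterior can choose among nearly $n^t$ supports, and a union bound fails. We show that the choice of support is almost unaffected by the part of the noise that creates spurious components. The argument uses a Gaussian variant of the isolation lemmas of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006).

Section 2 describes the model and the priors, Section 3 states the results, and Section 4 discusses them. Appendix A compares marginal likelihoods of different ranks, Appendix B proves the theorems, and Appendix C contains auxiliary results.

## 2 Model and priors

### 2.1 The spiked covariance model

The rows of the $n\times p$ matrix $X$ are independent $N(0,\Sigma^\star)$ vectors, where
$$\Sigma^\star=I+\theta^\star\theta^{\star\prime},\qquad \theta^\star\in\mathbb R^{p\times q}.$$
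Let $S^\star$ be the set of nonzero rows of $\theta^\star$, and let $U^\star$ be an orthonormal basis of its column space. We write $\Theta(s,q,K)$ for the set of $\theta^\star$ such that $|S^\star|\le s$ and the eigenvalues of $\theta^{\star\prime}\theta^\star$ lie in $[1/K,K]$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.2 The spike and slab prior

Draw a size from $\pi_1$ and a uniformly random set $S\subseteq\{1,\dots,p\}$ of that size. Independently draw $r$ from $\pi_2$. The rows of $\beta\in\mathbb R^{p\times r}$ indexed by $S$ are independent with density $g_r$, and the other rows vanish. Put $\Sigma=I+\beta\beta'$.

Rotating $\beta$ to have orthogonal columns gives the loadings matrix of Ning and Ning, and leaves $\Sigma$ unchanged. Let $UU'$ be the projector onto the column space of $\beta$. Its rank is $\operatorname{rk}\beta=\min(r,|S|)$ almost surely.

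We consider two kinds of slab.

* A *Gaussian slab* is $g_r(x)=(\lambda/\pi)^{r/2}e^{-\lambda\|x\|^2}$ with $1\le\lambda=o(n)$. Here $\lambda$ is the parameter $\lambda_1$ of Ning and Ning.
* A *fixed slab* does not depend on $n$, is positive and continuous, and satisfies $\sup g_r\le C_g^r$ for all $r\ge1$. Examples are the densities proportional to $e^{-c\|x\|_2^2}$, $e^{-c\|x\|_1}$ and $e^{-c\|x\|_2}$ with $c$ constant.

## 3 Asymptotic properties

Two assumptions are used throughout.

**Assumption 1 (Priors for $|S|$ and $r$).** For constants $a_1,a_2>0$,
$$p^{-a_1}\le\pi_1(t)/\pi_1(t-1)\le p^{-a_2},\qquad 1\le t\le p.$$
The distribution $\pi_2$ is fixed, is positive on the positive integers, and has an exponentially decaying tail.

The first condition is the usual complexity penalty. The second holds for Poisson and geometric priors.

**Assumption 2 (Bounds for $\theta^\star$).** We have $\theta^\star\in\Theta(s,q,K)$ with $q\ge1$ and $K\ge1$ fixed. Moreover $s\log p=o(n)$ and $\log n=O(\log p)$.

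Thus $\epsilon_n=\sqrt{s\log p/n}$ tends to zero, and $p$ may grow faster than any power of $n$.

### 3.1 The critical slab parameter

Put $\omega(h)=0$ for $0<h\le1$ and
$$\omega(h)=\frac12\log h-\frac34+\frac1h-\frac1{4h^2},\qquad h\ge1 .$$
Note that $h\omega'(h)=\frac12(1-1/h)^2$ for $h\ge1$. For $s>q$, define
$$G(\lambda)=\frac q2\log\lambda-(s-q)\,\omega\!\left(\frac{\sqrt{n(s-q)}}{2\lambda}\right).$$
This function is strictly increasing. For $n>4$ it has a unique zero $\lambda_c$, which lies in $(1,\frac12\sqrt{n(s-q)})$. It follows from the definition that
$$\lambda_c\sim\tfrac12\sqrt{ns}\quad\text{if } s/\log n\to\infty,\qquad \lambda_c\asymp n^{(s-q)/(2s)}\quad\text{if $s$ is fixed}.\tag{1}$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $p\ge n^{\max(1,1/a_2)}$, and use a Gaussian slab with $1\le\lambda=o(n)$. Suppose that $\theta^\star$ has exactly $s>q$ nonzero rows, each with $\|\theta_j^\star\|^2\ge1/(Ks)$.*

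*(a) If $\lambda/\lambda_c\to\infty$, or if $s\to\infty$ and $\liminf\lambda/\lambda_c>1$, then*
$$\mathbb E\,\Pi\big(\operatorname{rk}\beta>q,\ \|UU'-U^\star U^{\star\prime}\|=1\mid X\big)\to1 .$$

*(b) If $\lambda/\lambda_c\to0$, or if $s\to\infty$ and $\limsup\lambda/\lambda_c<1$, then*
$$\mathbb E\,\Pi(r=q,\ S=S^\star\mid X)\to1 .$$

The function $G$ approximates the log Bayes factor for one extra component. Under the prior, an extra column has squared norm about $s/(2\lambda)$. The second term of $G$ is the evidence against such a column. It vanishes when $s/(2\lambda)$ falls below the detection level $\sqrt{s/n}$, familiar from Baik, Ben Arous and Péché (2005) and Onatski, Moreira and Hallin (2013). The first term arises because extra columns make the true spikes more probable under a narrow slab. An undetectable component is therefore preferred by the posterior.

**Corollary 3.2.** *Fix $q\ge1$ and $\alpha\in(1/(2q+2),1/2)$. Let $p=n^2$, let $\pi_1(t)\propto p^{-t}$, let $\pi_2$ be geometric, and use the Gaussian slab with $\lambda=n^\alpha$. There are loadings of rank $q$ with $\lceil n^\alpha\rceil$ nonzero rows for which Assumptions 1–3 of Ning and Ning (2024) hold and $\epsilon_n\to0$, but*
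$$\mathbb E\,\Pi(\|UU'-U^\star U^{\star\prime}\|=1\mid X)\to1 .$$

The projection statement of their Theorem 4.1 thus fails when $U$ contains all the sampled components, as in their definition of $U$. The corollary does not contradict their covariance bound. Nor does it concern the leading $q$ eigenvectors of $\Sigma$, whose use requires knowing $q$ or estimating it separately.

### 3.2 Rank recovery without a minimum signal condition

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. Use either a fixed slab or a Gaussian slab with $1\le\lambda\le n^\alpha$, where $\alpha<1/(2q+2)$ is a constant. Then*
$$\sup_{\theta^\star\in\Theta(s,q,K)}\mathbb E\,\Pi(\operatorname{rk}\beta\ne q\mid X)\to0 .\tag{2}$$
*For a fixed slab, or if in addition $\lambda=O(s\log p)$, there is a constant $C$ such that*
$$\sup_{\theta^\star\in\Theta(s,q,K)}\mathbb E\,\Pi\big(\|\Sigma-\Sigma^\star\|_F+\|UU'-U^\star U^{\star\prime}\|_F>C\epsilon_n\mid X\big)\to0.\tag{3}$$
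*Conversely, if $s>q$, $p\ge n^{\max(1,1/a_2)}$, and the Gaussian slab has $n^{1/(2q+2)}\ll\lambda\ll n$, then the supremum in (2) tends to one.*

The rate in (3) is minimax for the projector when $2q\le s\le p^{1-c}$ (Cai, Ma and Wu, 2013; Vu and Lei, 2013). A fixed slab uses no knowledge of $q$, $s$ or $K$.

For bounded rank, the column-sparse class of Gao and Zhou is contained in a finite union of classes $\Theta(qs,q,K)$. Their simple prior has $\pi_1(t)\propto p^{-\kappa t}$ and a standard normal slab. It omits the empty support, which has negligible posterior mass. Hence (3) shows that it remains optimal when an independent prior is put on the rank.

## 4 Conclusion and discussion

For a fixed number of spikes of constant order, an ordinary spike and slab prior learns the rank. A Gaussian slab keeps this property uniformly up to $\lambda=n^{1/(2q+2)+o(1)}$, and for loadings without weak rows up to $\lambda_c$. Conditions that suffice for estimating the covariance matrix do not detect this boundary.

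We have not treated the critical window, Laplace slabs whose scale depends on $n$, growing rank, or the variational posterior.

## Appendix A. Comparison of marginal likelihoods

Constants $c,C$ depend only on the constants in the assumptions. Write $y_i(M)$ for the $i$th largest eigenvalue of $M$. Let $\hat\Sigma=X'X/n$, and let $M_S$ be its principal submatrix on $S$. Submatrices are padded with zeros when needed.

For loadings $\beta$ and a symmetric matrix $M$, put
$$\Psi=I-(I+\beta\beta')^{-1},\qquad \ell_M(\Psi)=\frac n2\{\operatorname{tr}(M\Psi)+\log\det(I-\Psi)\}.$$
Then $\ell=\ell_{\hat\Sigma}$ is the log likelihood ratio against $N(0,I)$. Let $\theta_S$ be $\theta^\star$ with the rows outside $S$ set to zero, and let $\Psi_S$ and $\Psi^\star$ correspond to $\theta_S$ and $\theta^\star$. For $t\times t$ matrices $M$, define
$$m_{S,r}=\int e^{\ell(\Psi)}\prod_{j\in S}g_r(\beta_j)\,d\beta_j,\qquad \mathcal Z_r(M)=\int_{\mathbb R^{t\times r}}e^{\ell_M(\Psi)-\lambda\|\beta\|_F^2}\,d\beta .$$
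We have $\Pi(S,r\mid X)\propto\Pi(S)\pi_2(r)m_{S,r}$. For a Gaussian slab, $m_{S,r}=(\lambda/\pi)^{|S|r/2}\mathcal Z_r(M_S)$. **For a fixed slab we set $\lambda=0$.**

The substitution $b=\beta(I+\beta'\beta)^{-1/2}$ maps $\mathbb R^{t\times r}$ onto $\{\|b\|<1\}$, with
$$\Psi=bb',\qquad d\beta=\det(I-\Psi)^{-(t+r+1)/2}\,db.\tag{4}$$

Call a symmetric $t\times t$ matrix $M$ *$\nu$-regular with centre* $\beta_0\in\mathbb R^{t\times q}$ if the $q$ singular values of $\beta_0$ lie in a fixed compact subset of $(0,\infty)$ and
$$\max\{\|M-I-\beta_0\beta_0'\|,\ \sqrt{t/n},\ \lambda/n\}\le\nu .$$
In this appendix $n$ is large, and both $\nu$ and $k/n$ are bounded by a given sequence tending to zero. All estimates are uniform under this restriction. Put $\zeta=n\nu^2+t\log(1/\nu)$. Then $\zeta\le n\nu$ and $\nu^{1/4}\zeta=o(n\nu^2)$.

**Lemma A.1.** *Let $M$ be $\nu$-regular with centre $\beta_0$, and let $\Psi_0$ correspond to $\beta_0$. Let $\mu_M$ be the probability measure proportional to the integrand of $\mathcal Z_q(M)$, and put $\delta=\|\Psi-\Psi_0\|_F$. Let $v_t$ be the volume of the unit Frobenius ball in $\mathbb R^{t\times q}$. Then*

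1. $\log\mathcal Z_q(M)=\log v_t+\ell_M(\Psi_0)-\lambda\|\beta_0\|_F^2+O(\zeta)$;
2. $\int e^{n\delta^2/16}\,d\mu_M\le e^{C\zeta}$;
3. $\int\det(I+\beta'\beta)^k\,d\mu_M\le C^k$ *for $k\ge1$.*

*Proof.* By (4), $\mathcal Z_q(M)=\int_{\|b\|<1}e^{f(bb')}db$, where
$$f(\Psi)=\frac n2\operatorname{tr}(M\Psi)+\frac{n-t-q-1}2\log\det(I-\Psi)-\lambda\operatorname{tr}\{(I-\Psi)^{-1}-I\}.$$
On the convex set $0\preceq\Psi\prec I$, the second derivative of $f$ in a direction $\Delta$ is at most $-n\|\Delta\|_F^2/4$. Its gradient at $\Psi_0$ has spectral norm at most $Cn\nu$. Since $bb'-\Psi_0$ has rank at most $2q$,
$$f(bb')-f(\Psi_0)\le Cn\nu\delta-n\delta^2/8\le Cn\nu^2-n\delta^2/16 .$$
On the Frobenius ball of radius $\nu$ around the image of $\beta_0$, this difference is at least $-Cn\nu^2$. The whole domain lies in a ball of radius $\sqrt q$. Also $f(\Psi_0)=\ell_M(\Psi_0)-\lambda\|\beta_0\|_F^2+O(t)$. Comparing volumes proves parts 1 and 2.

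For part 3, the integrand is at most $C^k$ on $\{\delta\le c\}$. The function $f-k\log\det(I-\Psi)$ obeys the same second derivative bound as $f$. At $\Psi_0$ it has value $f(\Psi_0)+O(k)$ and gradient $o(n)$. It is therefore at most $f(\Psi_0)-c'n$ on $\{\delta>c\}$, and this region contributes at most $e^{C\zeta-c'n}\le1$. ∎

By part 2, $\int\delta^2d\mu_M\le C\zeta/n\to0$. In particular $\mu_M(\|\beta\|\le C)\ge1/2$. So for a fixed slab and regular $M_S$, with $t=|S|$,
$$m_{S,q}\ge c^t\mathcal Z_q(M_S),\qquad m_{S,r}\le C_g^{tr}\mathcal Z_r(M_S).\tag{5}$$
The first inequality also holds for a Gaussian slab, because $\lambda\ge1$.

**Lemma A.2.** *Let $d=t-q\ge1$ and $k\ge1$. For $\beta_1\in\mathbb R^{t\times q}$ and $\beta_2\in\mathbb R^{d\times k}$, let $\gamma_i$ and $\tilde\gamma_j$ be their nonzero squared singular values. Let $V\in\mathbb R^{t\times d}$ be an orthonormal basis of the complement of the columns of $\beta_1$. Then*
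$$\frac{\mathcal Z_{q+k}(M)}{\mathcal Z_q(M)}=\kappa_k\iint\prod_{i=1}^q(\pi\gamma_i)^{k/2}\prod_{i,j}\Big(1-\frac{\tilde\gamma_j}{\gamma_i}\Big)_+e^{\ell_{V'MV}(\Psi_2)-\lambda\|\beta_2\|_F^2}\,d\beta_2\,d\mu_M(\beta_1),$$
*where $\kappa_k=\prod_{i=1}^q\Gamma(i/2)/\Gamma((i+k)/2)\le C$.*

*Proof.* Give $\beta\in\mathbb R^{t\times r}$ the density $\pi^{-tr/2}e^{-\|\beta\|_F^2}$. The eigenvectors of $\beta\beta'$ are Haar distributed and independent of the eigenvalues. The ordered nonzero eigenvalues have density (Muirhead, 1982, Section 3.2)
$$\frac1{N_{t,r}}\prod_ix_i^{(|t-r|-1)/2}e^{-x_i}\prod_{i<j}(x_i-x_j),\qquad N_{t,r}=\prod_{i=0}^{t\wedge r-1}\frac{\Gamma(\frac{t-i}2)\Gamma(\frac{r-i}2)}{\sqrt\pi}.$$

Take $r=q+k$, and write $x_i-x_j=x_i(1-x_j/x_i)$ for $i\le q<j$. Each of the largest $q$ eigenvalues then has exponent $(t-q-1)/2+k/2$, and the others have exponent $(|d-k|-1)/2$. On the ordered region, the density is therefore the product of the densities for dimensions $(t,q)$ and $(d,k)$, multiplied by
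$$\frac{N_{t,q}N_{d,k}}{N_{t,q+k}}\prod_{i\le q}x_i^{k/2}\prod_{i\le q<j}(1-x_j/x_i).$$
The ratio of normalizing constants equals $\kappa_k$. Now integrate $\exp\{\ell_M(\Psi)+(1-\lambda)\|\beta\|_F^2\}$. Its exponent is additive over the two groups of eigenpairs, which gives the identity. ∎

**Lemma A.3.** *Let $M$ be $\nu$-regular and $d=t-q\ge1$. Write $M-I=H+E$, where $H$ is the part of the spectral decomposition belonging to the largest $q$ eigenvalues. For some $\eta_n\to0$,*
$$\frac{\mathcal Z_{q+k}(M)}{\mathcal Z_q(M)}\le C^ke^{\eta_nkn\nu^2}\sup_V\int_{\mathbb R^{d\times k}}\exp\Big\{\frac n2\operatorname{tr}(b'V'EVb)-\lambda\|b\|_F^2-(1-\eta_n)\frac n4\|b'b\|_F^2\Big\}db,$$
*where $V$ ranges over $t\times d$ matrices with orthonormal columns.*

*Proof.* By Weyl's inequality, $\|E\|\le\nu$, and we may take the centre to satisfy $\beta_0\beta_0'=H$. In Lemma A.2, bound the double product by the indicator that $\min\gamma_i>\max\tilde\gamma_j$. Write
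$$\ell_{V'MV}(\Psi_2)=\ell_{I+V'EV}(\Psi_2)+\chi,\qquad\chi=\frac n2\operatorname{tr}(V'HV\Psi_2).$$

First suppose $\|\Psi_2\|\le\nu^{1/4}$. Since $H\preceq C\Psi_0^2$ and $\Psi_0V=(\Psi_0-\Psi_1)V$, we have $\chi\le Cn\nu^{1/4}\delta^2$. The Cauchy–Schwarz and Jensen inequalities, with parts 2 and 3 of Lemma A.1, give
$$\int e^{Cn\nu^{1/4}\delta^2}\prod_i\gamma_i^{k/2}\,d\mu_M\le C^ke^{C\nu^{1/4}\zeta}=C^ke^{o(n\nu^2)}.$$

Next suppose $\|\Psi_2\|>\nu^{1/4}$. The eigenvalues $\psi_1\ge\dots\ge\psi_q$ of $\Psi_1$ are the largest ones of $\Psi_1+V\Psi_2V'$. Von Neumann's trace inequality gives
$$\ell_M(\Psi_1)+\chi\le\frac n2\sum_{i\le q}\{(1+y_i(H))\psi_i+\log(1-\psi_i)\}+Cn\nu .$$
The first term on the right has maximum $\ell_M(\Psi_0)$. Include the Jacobian (4) and the bounds $\gamma_i^{k/2}\le(1-\psi_i)^{-k/2}$. They change the coefficient of the logarithms from $n/2$ to $(n-k-t-q-1)/2$, and change the maximum by $O(k+t)$. By part 1 of Lemma A.1, the integral over $\beta_1$ thus contributes at most $e^{C(n\nu+k)}$. In this region, $Cn\nu\le Cn\nu^{1/2}\|\Psi_2\|_F^2$.

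Combining the two regions, the ratio is at most $C^ke^{o(n\nu^2)}$ times
$$\sup_V\int\exp\{\ell_{I+V'EV}(\Psi_2)-\lambda\|\beta_2\|_F^2+Cn\nu^{1/2}\|\Psi_2\|_F^2\}\,d\beta_2 .$$
Apply (4) to $\beta_2$, and note that $\|\beta_2\|_F\ge\|b\|_F$. With $a=(d+k+1)/n$, each nonzero eigenvalue $\psi$ of $\Psi_2$ satisfies
$$\frac n2\{\psi+(1-a)\log(1-\psi)\}\le-(1-a-\sqrt a)\frac n4\psi^2+\frac n4a^{3/2}.$$
There are at most $d\wedge k$ of them, and $(d\wedge k)na^{3/2}\le3kd\sqrt a=o(kn\nu^2)$. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.3 and Corollary 3.2

### B.1 A preliminary reduction

Put $\Lambda=s\log p+\lambda=o(n)$.

**Lemma B.1.** *Let Assumptions 1 and 2 hold, with either kind of slab. The following hold with expected posterior probability tending to one, uniformly over $\Theta(s,q,K)$.*

1. $|S|\le\bar t=C\Lambda/\log p$ *and* $r\le\bar r=C\Lambda$.
2. $\|\theta^\star-\theta_S\|_F\le\bar\epsilon=C\sqrt{\Lambda/n}$.
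3. $\operatorname{rk}\beta\ge q$. *If equality holds, then* $\|\Sigma-\Sigma^\star\|_F+\|UU'-U^\star U^{\star\prime}\|_F\le C\bar\epsilon$.
4. *If $p\ge n^{\max(1,1/a_2)}$, then $S\subseteq S^\star$.*

*Proof.* We have $\Pi(S^\star)\ge p^{-Cs}$ and $\log v_t\ge-Ct\log n$. By Lemma C.2(a), Lemma A.1 and (5), the denominator of the posterior is at least $e^{\ell(\Psi^\star)-C\Lambda}$ with probability tending to one. The numerator for any set, divided by $e^{\ell(\Psi^\star)}$, has expectation equal to the prior mass of that set. The tails in Assumption 1 give part 1.

By Lemma C.2(a) and a union bound, with probability tending to one, $\hat\Sigma-\Sigma^\star$ has norm at most $C\sqrt{\Lambda/n}$ on every set $S\cup S^\star$ with $|S|\le\bar t$. As in Lemma A.1, every $\Psi$ of rank at most $q$ supported on such an $S$ then satisfies
$$\ell(\Psi)-\ell(\Psi^\star)\le C\Lambda-n\|\Psi-\Psi^\star\|_F^2/8.\tag{6}$$
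So the posterior mass of $\{\operatorname{rk}\beta\le q,\ \|\Psi-\Psi^\star\|_F>C\sqrt{\Lambda/n}\}$ vanishes. Since $y_q(\Psi^\star)\ge1/(K+1)$, this excludes ranks below $q$. The identity $\Sigma=(I-\Psi)^{-1}$ and the Davis–Kahan theorem complete part 3.

The true likelihood ratio of the columns $X_S$ is $e^{\ell(\Psi_S)}$. Hence
$$\mathbb E\{m_{S,r}e^{-\ell(\Psi_S)}\}=1.\tag{7}$$
The rows of $\Psi^\star$ outside $S$ show that $\|\Psi_S-\Psi^\star\|_F\ge c\|\theta^\star-\theta_S\|_F$. Sum (7) against the prior and apply (6) to $\Psi_S$. This proves part 2.

For part 4, fix $j\notin S^\star$. Then
$$\Pi(j\in S,|S|\le\bar t\mid X)\le\frac{\sum_r\sum_{S\not\ni j,\,|S|\le\bar t-1}\Pi(S\cup\{j\})\pi_2(r)m_{S\cup\{j\},r}}{\sum_r\sum_{S\not\ni j}\Pi(S)\pi_2(r)m_{S,r}} .$$
The denominator does not involve column $j$, which is standard normal and independent of the others. Integrating out that column turns $m_{S\cup\{j\},r}$ into $m_{S,r}$. Also $\Pi(S\cup\{j\})/\Pi(S)\le2\bar tp^{-1-a_2}$. Summing over $j$ gives the bound $2\bar tp^{-a_2}\to0$. ∎

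### B.2 Proof of Theorem 3.1

Passing to subsequences, assume that $d=s-q$ is constant or tends to infinity. Put $h=\sqrt{nd}/(2\lambda)$, and let $h_c>1$ be its value at $\lambda_c$. By Lemma B.1 we may restrict attention to $q\le r\le\bar r$ and $S\subseteq S^\star$ with $\|\theta^\star-\theta_S\|_F\le\bar\epsilon$. The omitted set $B=S^\star\setminus S$ then has size $o(s)$, and $\Pi(S)/\Pi(S^\star)\le p^{C|B|}$.

**Step 1. At the true rank, the support is recovered.** We show that
$$\mathbb E\,\Pi(r=q,S\ne S^\star\mid X)\to0.\tag{8}$$
Fix $S$ with $B\ne\emptyset$, and put $\rho^2=\|\theta_B\|_F^2\ge|B|/(Ks)$. Work on the event that $M_S$ is $C\bar\epsilon$-regular with centre $\theta_S$. This event depends only on $X_S$, and it holds simultaneously for all these $S$ with probability tending to one.

Under loadings $\beta$, the conditional law of one observation $x_B$ given $x_S$ is $N(L_\beta x_S,I+\Omega_\beta)$, where
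$$L_\beta=\beta_B(I+\beta_S'\beta_S)^{-1}\beta_S',\qquad\Omega_\beta=\beta_B(I+\beta_S'\beta_S)^{-1}\beta_B'.$$
Let $f_\beta$, $f_\star$ and $f_0$ be the conditional densities of $X_B$ under $\beta$, $\theta^\star$ and $0$. Then $m_{S^\star,q}/m_{S,q}$ is the average of $f_\beta/f_0$, with $\beta_S\sim\mu_{M_S}$ and $\beta_B$ drawn from the slab.

By Lemmas A.1 and C.2(d), with $\mu_{M_S}$-probability at least $1/2$ there is an orthogonal $O$ with $\|\beta_S-\theta_SO\|_F=o(1)$. Restrict to this event, and require each entry of $\beta_B$ to be within $1/n$ of the corresponding entry of $\theta_BO$. The retained mass is at least $\frac12n^{-q|B|}e^{-2\lambda\rho^2}=e^{-o(n\rho^2)}$. On the retained set,
$$\|L_\beta-L_\star\|_F+\|\Omega_\beta-\Omega_\star\|_F=o(\rho),\qquad\|L_\star\|_F\ge c\rho .$$

For normal laws with covariances $I+o(1)$, the Rényi divergences of orders $1/2$ and $3/2$ are comparable to the squared distance of the means plus the squared Frobenius distance of the covariances. The eigenvalues of $M_S$ lie in $[1/2,C]$. Hence, conditionally on $X_S$,
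$$\mathbb E(f_0/f_\beta)^{1/4}\le\{\mathbb E(f_0/f_\star)^{1/2}\,\mathbb E(f_\star/f_\beta)^{1/2}\}^{1/2}\le e^{-cn\rho^2}.$$
Jensen's inequality gives $\mathbb E\{(m_{S,q}/m_{S^\star,q})^{1/4}\mid X_S\}\le e^{-cn\rho^2/2}$. A probability is at most its fourth root. So the left side of (8) is at most
$$o(1)+\sum_{j\ge1}p^{Cj}e^{-cnj/s}\to0.$$

**Step 2. The noise eigenvalues.** Write $M=M_{S^\star}$ in blocks, in a basis of $\mathbb R^{S^\star}$ that begins with $U^\star$. Put
$$\Xi=M_{21}M_{11}^{-1}M_{12},\qquad R=M_{22}-\Xi,\qquad e_i=y_{q+i}(M)-1 .$$
The matrices $n\Xi$ and $nR$ are independent standard $d\times d$ Wishart matrices with $q$ and $n-q$ degrees of freedom (Muirhead, 1982, Section 3.2).

The difference $M-\operatorname{diag}(0,R)$ is positive semidefinite of rank $q$. For every $c\in(0,1)$,
$$M\succeq\operatorname{diag}\{(1-c)M_{11},\,R-(c^{-1}-1)\Xi\}.$$
For small $c$, the spectrum of the first block lies above that of the second with probability tending to one. Then
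$$y_i(R-C\Xi)\le1+e_i\le y_i(R).\tag{9}$$

Now $\|\Xi\|=O_P(d/n)$. If $d\to\infty$, Lemma C.2(a,b) shows that the empirical law of the numbers $\sqrt{n/d}\,e_i$ tends in probability to the semicircle law $\sigma_{\rm sc}$ on $[-2,2]$, and that their extremes tend to $\pm2$. If $d$ is constant, these numbers are $O_P(1)$.

**Step 3. Proof of (a).** By (8), it suffices to show that $m_{S^\star,q+1}/m_{S^\star,q}\to\infty$ in probability. Indeed, the posterior then concentrates on $r>q$, and we already have $|S|>q$.

Let $v\sim N(0,I_d/(2\lambda))$. For $w\to0$ to be chosen, put
$$Z(N)=\mathbb E_v\big[e^{\ell_N(\Psi_v)};\ \|v\|^2\le w\big],\qquad\Psi_v=\frac{vv'}{1+\|v\|^2}.$$
This function is increasing in $N$ and orthogonally invariant. In Lemma A.2, restrict to $\min\gamma_i\ge c$, which has $\mu_M$-probability at least $1/2$. Interlacing gives $y_i(V'MV)\ge1+e_i$, so
$$m_{S^\star,q+1}/m_{S^\star,q}\ge c\lambda^{q/2}Z(I+\operatorname{diag}e).\tag{10}$$

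*Case 1: $d$ is constant.* Take $w=n^{-1/2}$. The exponent in $Z$ is $O_P(1)$, and $\mathbb P(\|v\|^2\le w)\ge c\min(1,h^{-d/2})$. So the log Bayes factor is at least $G(\lambda)-O_P(1)$. Finally, $G(\lambda)\ge\frac q2\log(\lambda/\lambda_c)\to\infty$.

In the remaining cases $d\to\infty$ and $\lambda\ge a\lambda_c$ for a constant $a\in(1,2)$.

*Case 2: $h>a^{-1/2}$.* Take $w=3\sqrt{d/n}$. Put $x=h$ if $h\le1$, and $x=2-1/h$ otherwise. Restrict $\sqrt{n/d}\,\|v\|^2$ to $[x,x+1/d]$. By the chi-squared density, this event has log probability
$$\tfrac d2\{\log(x/h)-x/h+1\}+O(\log d).$$
On it, with $u=v/\|v\|$, the exponent in $Z$ equals
$$\tfrac{dx}2\,u'\big(\sqrt{n/d}\operatorname{diag}e\big)u-\tfrac{dx^2}4+o_P(d).$$
Average over $u$ using Lemma C.2(c). Adding the terms gives $\log Z\ge-d\omega(h)-o_P(d)$. So the log Bayes factor is at least $G(\lambda)-o_P(d)$.

The function $\omega$ is convex in $\log h$, and $h_c\ge\sqrt a\max(h,1)$. Therefore
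$$G(\lambda)\ge d\{\omega(h_c)-\omega(h)\}\ge d\,\omega(\sqrt a).$$

*Case 3: $h\le a^{-1/2}$.* We use Talagrand's (2003, Section 2.2) combination of a second moment bound and Gaussian concentration. Choose a constant $h_1\in(a^{-1/2},1)$, and take $w=h_1\sqrt{d/n}$. Then $\mathbb P(\|v\|^2\le w)\to1$.

Write $nR=W'W$ with $W$ an $(n-q)\times d$ standard normal matrix. Up to a factor $1+o(1)$, $e^{\ell_R(\Psi_v)}$ is the likelihood ratio of $N(0,I+vv')$ for the rows of $W$. So $\mathbb EZ(R)\to1$. The product of two such likelihood ratios has expectation $\{1-(v'\tilde v)^2\}^{-(n-q)/2}$.

Let $\langle\cdot\rangle$ denote averaging over independent draws from the normalized integrand of $Z(R)$. For independent uniform unit vectors $u,\tilde u$ and a small constant $c>0$,
$$\mathbb E\big[Z(R)^2\langle e^{cn(v'\tilde v)^2}\rangle\big]\le\mathbb E\exp\{(\tfrac12+c+o(1))h_1^2\,d(u'\tilde u)^2\}\le C.\tag{11}$$
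The last step holds because the moments of $d(u'\tilde u)^2$ are bounded by those of $\chi_1^2$.

The function $\varphi(W)=\log Z(R)$ is convex, and
$$\|\nabla\varphi\|_F^2=\|W\langle\Psi_v\rangle\|_F^2\le\|W\|^2\langle(v'\tilde v)^2\rangle .$$
By (11) and the Paley–Zygmund inequality, $\mathbb P(Z(R)\ge1/2)\ge c$. By (11) and Markov's inequality,
$$\mathbb P\{Z(R)\ge1/2,\ n\langle(v'\tilde v)^2\rangle>L\}\le C/L.$$
Also $\|W\|^2\le4n$ with probability tending to one. Hence the set $\mathcal A=\{\varphi\ge-\log2,\ \|\nabla\varphi\|_F\le C\}$ has probability bounded below. Convexity and Gaussian concentration give
$$\varphi(W)\ge-\log2-C\operatorname{dist}(W,\mathcal A)=-O_P(1).$$

By (9) and Jensen's inequality,
$$\log Z(I+\operatorname{diag}e)\ge\varphi(W)-Cn\operatorname{tr}(\Xi\langle\Psi_v\rangle).$$
The subtracted term is nonnegative, with conditional mean at most $Cqw$ given $R$. Since $\lambda\to\infty$, (10) completes the proof of (a).

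**Step 4. Proof of (b).** Now $\lambda\le\frac12\sqrt{nd}$. So $M$ is $\nu$-regular for $\nu=L\sqrt{s/n}$, with probability arbitrarily close to one when the constant $L$ is large. In Lemma A.3, use
$$(1-\eta_n)\frac n4\|b'b\|_F^2\ge\frac{x\sqrt{nd}}2\|b\|_F^2-\frac{kdx^2}{4(1-\eta_n)}$$
and evaluate the Gaussian integral. Put $\tilde E_V=\sqrt{n/d}\,V'EV$. If $x+1/h>\sup_V\|\tilde E_V\|$, then uniformly in $k\le\bar r$,
$$\frac1k\log\frac{m_{S^\star,q+k}}{m_{S^\star,q}}\le\frac q2\log\lambda-\frac d2\log h+\frac{dx^2}{4(1-\eta_n)}-\frac12\inf_V\log\det\{(x+h^{-1})I-\tilde E_V\}+C+o(d).\tag{12}$$

If $d$ is constant, take $x$ to be a large constant. The right side is at most $G(\lambda)+O(1)$, which tends to $-\infty$.

If $d\to\infty$, we have $\lambda\le\lambda_c/a$ for a constant $a>1$. Take $x=2+\eta-1/h$ for a small constant $\eta>0$. Use Step 2, interlacing, and $\int\log(2-y)\,d\sigma_{\rm sc}(y)=1/2$. The right side of (12) is at most $G(\lambda)+C\eta d+o_P(d)$. Since $G(\lambda)\le-d\omega(a)$, it is at most $-cd$ with probability tending to one.

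It remains to treat proper subsets $S$ of $S^\star$. Suppose first that $s>n^{1/4}$. Interlacing and $|B|=o(s)$ show that the conclusion of Step 2 holds uniformly for $M_S$. Apply (12) to $S$, with $d$ and $h$ changed by factors $1+o(1)$. As $h\ge a$ and $\log\lambda=o(d)$, its right side is again at most $-cd$.

Suppose instead that $s\le n^{1/4}$. By (7) and a union bound, with probability tending to one,
$$\sum_r\pi_2(r)m_{S,r}\le n^se^{\ell(\Psi_S)}\qquad\text{for all }S\subseteq S^\star.$$
Apply Lemma A.1 and the argument for (6) on $S^\star$ alone, with $\nu=C\sqrt{s\log n/n}$. This gives
$$\Pi(S\mid X)\le\exp\{C|B|\log p+C(s\log n+\lambda)-cn|B|/s\}.$$
Both $\log p$ and $s\log n+\lambda$ are $o(n/s)$, so the sum over $B\ne\emptyset$ vanishes.

In every case, summing the Bayes factors against $\pi_2(q+k)/\pi_2(q)$ shows that $\Pi(r>q\mid X)\to0$ in probability. Together with (8), this proves (b). ∎

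### B.3 Proof of Corollary 3.2

Let the columns of $\theta^0$ be an orthonormal basis of the zero-sum vectors supported on the first $q+1$ coordinates. Its nonzero rows have squared norm $q/(q+1)$. By (1), $\lambda_c\asymp n^{1/(2q+2)}$. Theorem 3.1(a) gives $\mathbb E\,\Pi(\operatorname{rk}\beta>q\mid X)\to1$ under $\theta^0$.

Add rows of norm $n^{-2}$ until there are $s=\lceil n^\alpha\rceil$ nonzero rows, and rotate to make the columns orthogonal. Call the result $\theta^\star$. The law of $X$ changes by $o(1)$ in total variation, so the conclusion persists.

The priors satisfy Assumption 1 of Ning and Ning. For the Gaussian slab, their Assumptions 2 and 3 require
$$b_1\sqrt{n/p^{b_2/q}}\le\lambda\le b_3\sqrt{n\log p},\qquad q\le b_2\frac{\log p}{\log n},\qquad b_4^2\le\|\theta^\star\|^2\le b_5\frac{s\log p}\lambda .$$
For large $n$ these hold with $b_2=q$ and the other constants equal to one. ∎

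### B.4 Proof of Theorem 3.3

The converse follows from Theorem 3.1(a) applied to $\theta^0$. Statement (3) follows from (2) and Lemma B.1. So we need only exclude $\operatorname{rk}\beta>q$. For a fixed slab, put $\alpha=0$.

Let $J=S^\star$ if $p\ge n^{\max(1,1/a_2)}$, and let $J=\{1,\dots,p\}$ otherwise. In both cases $|J|\le n^{C_0}$ for a constant $C_0$. By Lemma B.1, it suffices to consider $r=q+k\le\bar r$ with $k\ge1$, and supports in
$$\mathcal S_t=\{S\subseteq J:\ |S|=t,\ \|\theta^\star-\theta_S\|_F\le\bar\epsilon\},\qquad q<t\le\bar t .$$
For each $t$, put $d=t-q$ and $\nu=C_1\sqrt{t\log n/n}$, with $C_1$ large. Then $\lambda/n\le\nu\le C\bar\epsilon$ and $\zeta\le Cn\nu^2$. All estimates below are uniform in $t$, $k$ and $\theta^\star$.

**Step 1. Splitting the noise.** Let $P=I-U^\star U^{\star\prime}$. We may write $X=YU^{\star\prime}+WP$, where $Y=XU^\star$ and $W$ is an independent $n\times p$ standard normal matrix. Let $P_Y$ be the projector onto the columns of $Y$, and put
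$$E^\circ=n^{-1}P\{W'(I-P_Y)W-(n-q)I\}P,\qquad\tilde\Sigma=\hat\Sigma-E^\circ .$$
Then $\tilde\Sigma$ is measurable with respect to $\mathcal F=\sigma(Y,W'Y)$, and $E^\circ$ is independent of $\mathcal F$.

Let $\mathcal E$ be the event on which the following hold.

* For every $t$, the compressions of $E^\circ$ and $\tilde\Sigma-\Sigma^\star$ have norm at most $\nu/2$ on every subspace spanned by $U^\star$ and at most $2t$ coordinate vectors from $J$.
* $\max_{j\in J}\|P_YW_{\cdot j}\|^2\le C\log n$, $\ \|U^{\star\prime}W'Y\|\le\sqrt{n\log n}$, and $Y'Y\succeq nI/2$.

Apply Lemma C.2(a) to $\hat\Sigma$ and to $E^\circ$, and use Gaussian tails and a union bound. This gives $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, for $S\in\mathcal S_t$, both $M_S$ and the submatrix $\tilde M_S$ of $\tilde\Sigma$ are $\nu$-regular with centre $\theta_S$.

**Step 2. The Bayes factors are controlled by $E^\circ$.** Define $c_0>0$ by $3c_0=1/(4q+4)-\alpha/2$. We construct nonnegative functions $B_{S,k}$ of $E^\circ$ such that
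$$m_{S,q+k}/m_{S,q}\le B_{S,k}\ \text{ on }\mathcal E,\qquad\mathbb EB_{S,k}\le n^{-2c_0kt}.\tag{13}$$

For symmetric $N$, let $\tau(N)^2$ be the sum of squares of its $k$ largest positive eigenvalues, or of all of them if there are fewer than $k$. In Lemma A.3 we may assume $\eta_n\ge1/\log n$. We have $\operatorname{tr}(b'V'EVb)\le\tau(E)\|b'b\|_F$, so the exponent there is at most
$$\frac{n\tau(E)^2}{4(1-2\eta_n)}-\frac{\eta_nn}4\sum_{i,j}b_{ij}^4 .$$
Integrate this bound, and use (5), $\tau(E)^2\le k\nu^2$ and $d\ge t/(q+1)$. We obtain
$$m_{S,q+k}/m_{S,q}\le n^{\alpha kt/2-kd/4+o(kt)}e^{n\tau(E)^2/4}\le n^{-3c_0kt+o(kt)}e^{n\tau(E)^2/4}.$$

Let $V_S$ be an orthonormal basis of the complement of the columns of $\theta_S$ in $\mathbb R^S$. Then $V_S'U^\star=0$. Put $E_S=V_S'E^\circ V_S$, so that $nE_S+(n-q)I$ is a standard Wishart matrix with $n-q$ degrees of freedom. On $\mathcal E$,
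$$V_S'\hat\Sigma V_S-I\preceq E_S+C\nu^2I.$$
Interlacing gives $\tau(E)^2\le\tau(E_S)^2+Ck\nu^3$. So (13) follows once we show
$$\mathbb E\big[e^{n\tau(E_S)^2/4};\ \|E_S\|\le\nu\big]\le n^{o(kt)}.\tag{14}$$

When $\|E_S\|\le\nu$,
$$\tfrac14\tau(E_S)^2=\max\big\{\tfrac12\operatorname{tr}(E_S\Delta)-\tfrac14\|\Delta\|_F^2:\ \Delta=\nu bb',\ b\in\mathbb R^{d\times k},\ \|b\|\le1\big\}.$$
Restrict $b$ to a $(1/\log n)$-net in spectral norm with at most $(3\log n)^{dk}$ points. This changes the maximum by $O(k\nu^2/\log n)$. For each fixed $\Delta$,
$$\mathbb Ee^{n\operatorname{tr}(E_S\Delta)/2}=\{\det(I-\Delta)e^{\operatorname{tr}\Delta}\}^{-(n-q)/2}\le e^{n\|\Delta\|_F^2/4+nk\nu^3}.$$
Summing over the net proves (14).

**Step 3. The choice of support is controlled by $\mathcal F$.** For nonempty $\mathcal S_t$, put
$$w_S=\mathcal Z_q(M_S)\Big/\sum_{S'\in\mathcal S_t}\mathcal Z_q(M_{S'}).$$
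We construct nonnegative $\mathcal F$-measurable variables $\bar w_S$ such that
$$w_S\le\bar w_S\ \text{ on }\mathcal E,\qquad\sum_{S\in\mathcal S_t}\mathbb E\bar w_S\le n^{c_0t}.\tag{15}$$

Let $N=\hat\Sigma-\Sigma^\star$. On $\mathcal E$, Lemma A.1 gives
$$\log\mathcal Z_q(M_S)=\log v_t+D_S+\frac n2\operatorname{tr}(N\Psi_S)+O(n\nu^2),\tag{16}$$
where
$$D_S=\Big(\frac n2-\lambda\Big)\operatorname{tr}(\theta_S'\theta_S)-\frac n2\log\det(I+\theta_S'\theta_S).$$
As a function of $\theta_S'\theta_S$, the term $D_S$ has gradient between $cnI$ and $nI$ on the convex set of matrices $\succeq I/(2K)$. Also $|\operatorname{tr}\{N(\Psi_S-\Psi_{S'})\}|\le C\nu\|\theta_S-\theta_{S'}\|_F$. So for some $c_1\in(0,1)$ and all $S,S'\in\mathcal S_t$,
$$\log w_S\le-c_1n\|\theta_{S'\setminus S}\|_F^2+2n\|\theta_{S\setminus S'}\|_F^2+Cn\nu^2.\tag{17}$$

The right side is deterministic. If it is at most $-C_0t\log n$ for some $S'$, put $\bar w_S=n^{-C_0t}$. Such sets contribute at most one to the sum in (15). Call the other sets *admissible*.

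Let $S_0\in\mathcal S_t$ index the $t$ largest rows of $\theta^\star$ in $J$. Put $u=\min_{j\in S_0}\|\theta_j^\star\|$ and $\rho=u\sqrt t$. Taking $S'=S_0$ in (17) shows that every admissible $S$ satisfies
$$\|\theta_S-\theta_{S_0}\|_F\le C(\rho+\nu).\tag{18}$$
Let $L=\bar\epsilon^{-1/3}\to\infty$. We distinguish two cases.

*Case 1: $\rho\le L\nu$.* Let $\Psi=bb'$ have rank at most $q$ and support in $S$. By Lemma C.2(d), we can write $\Psi_{S_0}=b_0b_0'$ with $\|b-b_0\|_F\le C\|\Psi-\Psi_{S_0}\|_F$. Since $\|Pb_0\|_F\le C\bar\epsilon$,
$$\big|\operatorname{tr}\{E^\circ(\Psi-\Psi_{S_0})\}\big|=\big|\operatorname{tr}\{(b-b_0)'E^\circ P(b+b_0)\}\big|\le C\nu\|\Psi-\Psi_{S_0}\|_F\big(\|\Psi-\Psi_{S_0}\|_F+\bar\epsilon\big).$$

By Jensen's inequality, $\log\{\mathcal Z_q(M_S)/\mathcal Z_q(\tilde M_S)\}$ lies between the means of $\frac n2\operatorname{tr}(E^\circ\Psi)$ under $\mu_{\tilde M_S}$ and under $\mu_{M_S}$. For admissible $S$, Lemma A.1 and (18) bound the mean of $\|\Psi-\Psi_{S_0}\|_F^2$ under both measures by $CL^2\nu^2$. Hence
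$$\log\frac{\mathcal Z_q(M_S)}{\mathcal Z_q(\tilde M_S)}=\frac n2\operatorname{tr}(E^\circ\Psi_{S_0})+O\{n\nu^2(L^2\nu+L\bar\epsilon)\}.$$
The first term does not depend on $S$, and the error is $o(t\log n)$. So (15) holds if, for admissible $S$, we take
$$\bar w_S=n^{c_0t/2}\,\mathcal Z_q(\tilde M_S)\Big/\sum_{S'\text{ admissible}}\mathcal Z_q(\tilde M_{S'}).$$

*Case 2: $\rho>L\nu$.* Suppose an admissible $S$ contains $m$ rows with $\|\theta_j^\star\|^2<c_1u^2/4$. Exchange them for $m$ rows of $S_0\setminus S$. The resulting set belongs to $\mathcal S_t$, and (17) gives $mu^2\le C\nu^2$. Thus $m\le Ct/L^2=o(t)$.

Put $z=\theta_S-\theta_{S_0}$, so that $\|z\|_F\le\min(C\rho,2\bar\epsilon)$. The identity
$$\theta^{\star\prime}z=\theta_{S\setminus S_0}'\theta_{S\setminus S_0}-\theta_{S_0\setminus S}'\theta_{S_0\setminus S}$$
gives $\|U^{\star\prime}z\|_F\le C\bar\epsilon\rho$. Write $(\Sigma^\star)^{-1}\theta^\star=U^\star Q$. The singular values of $Q$ lie in $[c,C]$. Expanding $\beta\mapsto\Psi$ to first order at $\theta^\star$ gives
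$$\Psi_S-\Psi_{S_0}=PzQ'U^{\star\prime}+U^\star Qz'P+\Delta_S,\qquad\|\Delta_S\|_F\le C\bar\epsilon\rho .$$
The remainder has rank at most $4q$, and its range lies in the span of $U^\star$ and the coordinates in $S\cup S_0$. Since $nPNU^\star=PW'Y$, on $\mathcal E$ we have
$$\frac n2\operatorname{tr}\{N(\Psi_S-\Psi_{S_0})\}=\sum_{j\in S}\xi_j-\sum_{j\in S_0}\xi_j+O(n\nu\bar\epsilon\rho),\qquad\xi_j=W_{\cdot j}'YQ\theta_j^{\star\prime}.$$

The variables $\xi_j$ are $\mathcal F$-measurable. Given $Y$ with $Y'Y\succeq nI/2$, they are independent centred normals with standard deviations at least $c\sqrt n\|\theta_j^\star\|$. Put $\sigma=c'\sqrt n\,u$ with $c'$ small. Each admissible set contains only $o(t)$ indices whose standard deviation is below $\sigma$.

Let $T_S=D_S+\sum_{j\in S}\xi_j$. By (16), $\log\mathcal Z_q(M_S)$ equals $T_S$, plus a term independent of $S$, plus
$$O(n\nu^2+n\nu\bar\epsilon\rho)=o(n\nu\rho)=o(t\sigma\sqrt{\log n}).$$
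For a small constant $\eta>0$, let $\mathcal N$ consist of the admissible $S$ with
$$T_S>\max_{S'\text{ admissible}}T_{S'}-\eta^2t\sigma\sqrt{\log n}.$$
Since $\sigma\ge cL\sqrt{\log n}$, every admissible $S\notin\mathcal N$ has $w_S\le n^{-C_0t}$ on $\mathcal E$. For admissible $S$, take
$$\bar w_S=n^{-C_0t}+\mathbf 1\{S\in\mathcal N,\ Y'Y\succeq nI/2\}.$$
Lemma C.1, applied conditionally on $Y$, gives (15) when $\eta$ is small enough.

**Step 4. Conclusion.** Supports of equal size have equal prior mass. So on $\mathcal E$, (5), (13) and (15) give
$$\Pi(S,q+k\mid X)\le C^t\bar w_SB_{S,k}.$$
The last two factors are independent. Therefore
$$\mathbb E\,\Pi(\operatorname{rk}\beta>q\mid X)\le o(1)+\sum_{t>q}\sum_{k\ge1}C^tn^{c_0t-2c_0kt}\to0.\qquad∎$$

## Appendix C. Auxiliary lemmas

**Lemma C.1 (Isolation).** *Let $\mathcal S$ be a nonempty family of $t$-subsets of a set $J$ with $|J|\le n^{C_0}$. Let $\xi_j\sim N(0,\sigma_j^2)$ be independent, and let $T_S=D_S+\sum_{j\in S}\xi_j$ for arbitrary constants $D_S$. Let $0<\eta<1/2$ and $\sigma>0$. Suppose that each $S\in\mathcal S$ contains at most $\eta t$ indices with $\sigma_j<\sigma$. Then*
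$$\mathbb E\,\#\Big\{S\in\mathcal S:\ T_S>\max_{S'}T_{S'}-\eta^2t\sigma\sqrt{\log n}\Big\}\le2^tn^{(3C_0+1)\eta t}.$$

*Proof.* Let $\hat S$ be a maximizer, with a fixed rule for ties, and put $p_S=\mathbb P(|S\setminus\hat S|<2\eta t)$. Counting the sets near $\hat S$ gives $\sum_Sp_S\le2^t|J|^{2\eta t}$.

Fix $S$, and add $\eta\sigma_j\sqrt{\log n}$ to $\xi_j$ for every $j\in S$. If $|S\setminus S'|\ge2\eta t$, this increases $T_S-T_{S'}$ by at least $\eta^2t\sigma\sqrt{\log n}$. So if $S$ is counted before the shift, then $|S\setminus\hat S|<2\eta t$ after it.

The likelihood ratio of the shift has $L^{1/\eta}$ norm at most $n^{\eta t/2}$. By Hölder's inequality, $S$ is counted with probability at most $n^{\eta t/2}p_S^{1-\eta}$. Finally,
$$\sum_Sp_S^{1-\eta}\le|J|^{\eta t}\Big(\sum_Sp_S\Big)^{1-\eta}.\qquad∎$$

**Lemma C.2 (Known results).**

(a) (Davidson and Szarek, 2001.) With probability at least $1-2e^{-x^2/2}$, the singular values of an $n\times m$ standard normal matrix, $m\le n$, lie within $\sqrt m+x$ of $\sqrt n$. Consequently, on a fixed subspace of dimension $m$, the compression of $\hat\Sigma-\Sigma^\star$ has norm at most $C\sqrt{(m+x)/n}$ with probability at least $1-2e^{-x}$, provided $m+x\le n$.

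(b) (Bai and Yin, 1988.) Let $W$ be an $n\times d$ standard normal matrix, with $d\to\infty$ and $d/n\to0$. The empirical spectral law of $\sqrt{n/d}\,(W'W/n-I)$ tends to $\sigma_{\rm sc}$ in probability.

(c) (Guionnet and Maïda, 2005, specialized to the semicircle law.) Suppose that the spectral laws of symmetric $d\times d$ matrices $E_d$ tend to $\sigma_{\rm sc}$ and that their extreme eigenvalues tend to $\pm2$. For $u$ uniform on the unit sphere,
$$\frac1d\log\mathbb E_ue^{dx\,u'E_du/2}\to\begin{cases}x^2/4,&0\le x\le1,\\x-\frac12\log x-\frac34,&x\ge1.\end{cases}$$
The left side is uniformly Lipschitz in $x$, so the convergence is uniform on compact sets.

(d) (Tu et al., 2016, Lemma 5.4.) For $b,b_0\in\mathbb R^{m\times q}$ with $b_0$ of rank $q$,
$$\min_{O'O=I}\|b-b_0O\|_F\le2\,y_q(b_0'b_0)^{-1/2}\|bb'-b_0b_0'\|_F.$$
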